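# A Short Proof of the Segment Test for Incremental and Decremental Data Modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a few training instances are added or removed, one would like to bound the scores of the new classifier without training it. The segment test of Zhou, Song, Huang, Wu and Zhou gives the extreme values of a linear score over a ball cut by a half space, at a cost independent of the number of unchanged instances. We prove this theorem from one convexity observation and the Cauchy–Schwarz inequality. The proof uses no multipliers or derivatives, and it covers tangent cuts and scores parallel to the normal without extra cases. The accompanying assertion, that the authors' particular half space always contains the new classifier, is false. We give a counterexample, show that no nontrivial cut computed from the same inputs is valid in general, and supply valid cuts to which the theorem applies.

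## 1. INTRODUCTION

The training set of a large classifier often changes by a small number of instances. Many questions about such a change require only an interval for a linear score $\eta^\top w_1^\star$ of the updated coefficient vector $w_1^\star$. Okumura et al. [1] obtain an interval by enclosing $w_1^\star$ in a ball. Zhou et al. [2] cut this ball with a half space and call the remaining piece a segment. Their main result, the Segment Test [2, Theorem 3], gives the minimum and maximum of the score over the segment. The same region is called a dome in lasso screening, where the formula appeared earlier [3, Lemma 3]. The proofs known to us fall into two categories.

The first category uses Lagrange duality. In [2], two multipliers are introduced, the primal variable is eliminated, the dual stationarity equations are solved, and the sign of a multiplier is converted into the case distinction. One of these multipliers is undefined when the cutting plane is tangent to the ball. It vanishes when $\eta$ is normal to the plane, although the argument divides by it. These cases therefore need further work.

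The second category uses slicing. Herzet and Drémeau [4, Appendices A and C] optimize over every slice parallel to the cutting plane. This leaves a function of the form $A\xi+\sqrt{1-A^2}\sqrt{1-\xi^2}$ to be maximized over an interval. A separate lemma establishes its concavity from the second derivative, finds its stationary point, and treats $A=1$ and $A=-1$ individually.

Our proof identifies the relevant slice before doing any calculation. If the best point of the ball is cut off, every point of the segment can be moved toward it until the cutting plane is reached, and the score does not get worse. Only the flat base of the segment then matters, and the base is itself a ball. Both ingredients have earlier sources. The first is the standard observation that a violated constraint becomes tight, familiar from incremental linear programming [5]. The second is the calculation on a single slice, as in [4]. Combining them removes both the dual problem and the scalar maximization.

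This paper makes three contributions.

- First, we give a short proof of both formulas and the complexity claim of [2, Theorem 3], for every plane that meets the ball (Theorem 1).
- Second, we show that the half space of [2, Theorem 2] can exclude $w_1^\star$. With that cut, the formulas are the exact extrema over the segment, but they need not bound the true updated score (Propositions 2 and 3).
- Third, we recover valid bounds, using either one pass over the data or a smoothness constant. For both losses studied in [2], the second option keeps the original complexity (Lemma 2).

Section 2 fixes the notation, and Section 3 contains the proof and its applications. Section 4 examines the original half space, and Section 5 concludes.

## 2. NOTATION AND BACKGROUND

### 2.1 Problem Setup

Instances are pairs $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$. The updated index set $\mathcal D_1$ is obtained from the original set $\mathcal D_0$ by adding $\mathcal A$ and removing $\mathcal S$. The sizes of these sets are $n_1,n_0,n_{\mathcal A},n_{\mathcal S}$, with $n_0,n_1\ge1$. Let $\ell_i(w)=\ell(y_i,x_i^\top w)$, where $\ell$ is convex and differentiable in its second argument. The examples in [2] are the squared hinge loss $\max(1-ys,0)^2$ and the logistic loss $\log(1+e^{-ys})$. For $C>0$ and $k=0,1$, let $w_k^\star$ be the unique minimizer of

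$$
F_k(w)=\frac C2\|w\|^2+R_k(w),\qquad R_k(w)=\frac1{n_k}\sum_{i\in\mathcal D_k}\ell_i(w).
$$

The vector $w_0^\star$ is known. Write $g_{\mathcal A}=\sum_{i\in\mathcal A}\nabla\ell_i(w_0^\star)$ and $g_{\mathcal S}=\sum_{i\in\mathcal S}\nabla\ell_i(w_0^\star)$, and set

$$
p=\frac{n_0}{n_1}w_0^\star-\frac{g_{\mathcal A}-g_{\mathcal S}}{Cn_1},\qquad
q=\frac{w_0^\star+p}{2},\qquad r=\|q-p\|, \tag{1}
$$

$$
\mathbf n=\frac{g_{\mathcal S}}{\|g_{\mathcal S}\|},\qquad c=\mathbf n^\top p. \tag{2}
$$

These are the parameters of [2]. In that paper's notation, $(n_{\mathcal A}+n_{\mathcal S})\Delta s=g_{\mathcal A}-g_{\mathcal S}$ and $\Delta L=g_{\mathcal A}+g_{\mathcal S}$, so the vector normalized there to give $\mathbf n$ is $2g_{\mathcal S}/n_1$.

For any center $q$, radius $r>0$, unit vector $\mathbf n$ and scalar $c$, define

$$
S=\{w:\|w-q\|\le r\},\qquad D=\{w\in S:\mathbf n^\top w\le c\},\qquad
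\psi=\frac{\mathbf n^\top q-c}{r}.
$$

The definitions in [2] require $r>0$ and $g_{\mathcal S}\ne0$. We assume the former throughout and the latter whenever (2) is used. For the parameters (1)–(2), we have $\psi=\mathbf n^\top(q-p)/\|q-p\|\in[-1,1]$.

### 2.2 Sensitivity analysis tasks

Following [1, 2], we consider two uses of an interval for $\eta^\top w_1^\star$.

*Task 1. Sensitivity of coefficients.* Taking $\eta=e_j$, the $j$th coordinate vector, bounds the $j$th updated coefficient.

*Task 2. Sensitivity of test instance labels.* Taking $\eta=x$ determines the updated label of a test instance $x$ whenever the interval excludes zero.

## 3. SENSITIVITY ANALYSIS VIA SEGMENT TEST

We treat the sphere, the half space and the segment in turn. The proof of the main theorem depends only on Proposition 1. Lemmas 1 and 2 serve to locate $w_1^\star$ for the applications.

### 3.1 Region Test

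#### 3.1.1 Sphere

The first region is due to [1]. We include a proof for completeness.

**Lemma 1 (Sphere Region).** With the parameters (1), $w_1^\star\in S$.

*Proof.* Optimality gives $\nabla R_k(w_k^\star)=-Cw_k^\star$. Since $n_1\nabla R_1(w_0^\star)=n_0\nabla R_0(w_0^\star)+g_{\mathcal A}-g_{\mathcal S}$, we obtain

$$
\nabla R_1(w_0^\star)=-Cp,\qquad \nabla R_1(w_1^\star)=-Cw_1^\star. \tag{3}
$$

The gradient of a convex function is monotone, so

$$
0\le(p-w_1^\star)^\top(w_1^\star-w_0^\star)=r^2-\|w_1^\star-q\|^2. \qquad\square
$$

**Proposition 1 (Sphere Test).** Let $V\subseteq\mathbb R^d$ be a subspace, $a\in V$ and $\rho\ge0$. The minimum of $a^\top u$ over $u\in V$ with $\|u\|\le\rho$ is $-\rho\|a\|$.

*Proof.* The lower bound is the Cauchy–Schwarz inequality. It is attained at $u=-\rho a/\|a\|$, or at $u=0$ if $a=0$. $\square$

#### 3.1.2 Half Space

Section 4 shows that the cut (2) can exclude $w_1^\star$. Here are two valid alternatives. Part (a) is a case of [2, Theorem 1]. Part (b) comes from a known enclosure for the minimizer of a smooth, strongly convex function; see [7, Lemma 2.2].

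**Lemma 2 (Half Space Region).** With the parameters (1), each of the following choices satisfies $\mathbf n^\top w_1^\star\le c$ and $\psi\in[-1,1]$.

(a) If $\nabla F_1(p)\ne0$, take $\mathbf n=\nabla F_1(p)/\|\nabla F_1(p)\|$ and $c=\mathbf n^\top p$.

(b) If $\nabla R_1$ is $\beta$-Lipschitz with $\beta>0$, take any unit vector $\mathbf n$, such as the one in (2), and

$$
c=\mathbf n^\top p+\theta r(1+\psi_0),\qquad
\theta=\frac{\beta}{\beta+C},\qquad \psi_0=\frac{\mathbf n^\top(q-p)}{r}.
$$

*Proof.* (a) Monotonicity and $\nabla F_1(w_1^\star)=0$ give $\nabla F_1(p)^\top(p-w_1^\star)\ge0$. The plane passes through $p\in S$, so $|\psi|\le1$.

(b) A convex function $R$ on $\mathbb R^d$ with $\beta$-Lipschitz gradient satisfies [6, Theorem 2.1.5]

$$
(\nabla R(w)-\nabla R(w'))^\top(w-w')\ge\beta^{-1}\|\nabla R(w)-\nabla R(w')\|^2 .
$$

Put $v=w_1^\star-p$. By (3), this inequality gives $v^\top(2(q-p)-v)\ge(C/\beta)\|v\|^2$. Completing the square yields

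$$
\|v-\theta(q-p)\|\le\theta r. \tag{4}
$$

Hence $\mathbf n^\top v\le\theta r(1+\psi_0)$. Finally, $\psi=(1-\theta)\psi_0-\theta$ is a convex combination of $\psi_0\in[-1,1]$ and $-1$. $\square$

Choice (a) needs a pass over $\mathcal D_1$. In (b), one can take $\beta=\kappa n_1^{-1}\sum_{i\in\mathcal D_1}\|x_i\|^2$, with $\kappa=2$ for the squared hinge loss and $\kappa=1/4$ for the logistic loss. If this one sum is stored at training time, it can be updated from the modified instances alone. The ball (4) may also be used directly as a region.

#### 3.1.3 Segment

The following statement contains [2, Theorem 3], which is the case of the parameters (1)–(2).

**Theorem 1 (Segment Test).** Let $q\in\mathbb R^d$, $r>0$, $\|\mathbf n\|=1$ and $c\in\mathbb R$ satisfy $\psi\in[-1,1]$. For $\eta\in\mathbb R^d$, put $t=\mathbf n^\top\eta$. Then

$$
L(\eta):=\min_{w\in D}\eta^\top w=
\begin{cases}
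q^\top\eta-r\|\eta\|, & t>\psi\|\eta\|,\\[2pt]
q^\top\eta-\psi rt-r\sqrt{1-\psi^2}\sqrt{\|\eta\|^2-t^2}, & t\le\psi\|\eta\|,
\end{cases} \tag{5}
$$

$$
U(\eta):=\max_{w\in D}\eta^\top w=
\begin{cases}
q^\top\eta+r\|\eta\|, & t<-\psi\|\eta\|,\\[2pt]
q^\top\eta-\psi rt+r\sqrt{1-\psi^2}\sqrt{\|\eta\|^2-t^2}, & t\ge-\psi\|\eta\|.
\end{cases} \tag{6}
$$

For the parameters (1)–(2), both values are computed from $w_0^\star$ in $O((n_{\mathcal A}+n_{\mathcal S})d)$ operations, counting a scalar derivative of $\ell$ as one operation.

*Proof.* The formulas are immediate for $\eta=0$. Otherwise, by Proposition 1, the point $z=q-r\eta/\|\eta\|$ minimizes the score over $S$. It satisfies $\mathbf n^\top z-c=r(\psi-t/\|\eta\|)$.

(a) If $t>\psi\|\eta\|$, then $z\in D$, which gives the first line of (5).

(b) If $t\le\psi\|\eta\|$, then $\mathbf n^\top w\le c\le\mathbf n^\top z$ for every $w\in D$. Some convex combination of $w$ and $z$ therefore lies on the cutting plane. This point belongs to $S$, and its score is at most that of $w$ because $\eta^\top z\le\eta^\top w$. So it suffices to minimize over the base $\{w\in S:\mathbf n^\top w=c\}\subseteq D$. By Pythagoras, the base consists of the points

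$$
w=q-\psi r\mathbf n+u,\qquad u\perp\mathbf n,\quad\|u\|\le r\sqrt{1-\psi^2},
$$

whose scores are $q^\top\eta-\psi rt+(\eta-t\mathbf n)^\top u$. The vector $\eta-t\mathbf n$ lies in $\mathbf n^\perp$ and has norm $\sqrt{\|\eta\|^2-t^2}$. Proposition 1 with $V=\mathbf n^\perp$ gives the second line of (5).

Formula (6) follows from $U(\eta)=-L(-\eta)$. As for the cost, $g_{\mathcal A}$ and $g_{\mathcal S}$ take $O(d)$ operations per modified instance, and the remaining quantities take $O(d)$ in total. $\square$

### 3.2 Sensitivity analysis tasks

Take $q,r$ from (1) and $\mathbf n,c$ from either part of Lemma 2. Then $w_1^\star\in D$ by Lemmas 1 and 2, and Theorem 1 gives both of the following statements.

**Corollary 1 (Sensitivity of coefficients).** For $j=1,\dots,d$, we have $L(e_j)\le w_{1,j}^\star\le U(e_j)$.

**Corollary 2 (Sensitivity of test instance labels).** The updated classifier assigns the label $+1$ to $x$ if $L(x)>0$, and the label $-1$ if $U(x)<0$.

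## 4. Results on the Original Half Space

Theorem 2 of [2] asserts that $w_1^\star\in D$ for the cut (2). Its derivation starts from the valid normal $\nabla F_1(p)$, replaces each $\nabla\ell_i(p)$ by $\nabla\ell_i(w_0^\star)$, and adds the terms of the removed instances instead of subtracting them. With the correct sign, this approximation gives $Cp+\nabla R_1(w_0^\star)$, which is zero by (3). We now show that the assertion itself fails.

### 4.1 L2-SVM

**Proposition 2 (Counterexample).** For the squared hinge loss and every $C>0$, there are data sets in $\mathbb R^2$, with arbitrarily small ratio $(n_{\mathcal A}+n_{\mathcal S})/n_0$, for which the parameters (1)–(2) give $U(e_1)=0<e_1^\top w_1^\star$.

*Proof.* Take $4m$ instances for which $y_ix_i$ equals each of $e_1,-e_1,e_2,-e_2$ exactly $m$ times. Since $\nabla\ell_i(0)=-2y_ix_i$, we have $w_0^\star=0$. Remove one instance with $y_ix_i=-e_1$, and add one with $y_ix_i=e_2-e_1$. The modification ratio is $1/(2m)$, and

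$$
g_{\mathcal S}=2e_1,\quad g_{\mathcal A}=2e_1-2e_2,\quad r=\frac1{4mC},\quad q=re_2,\quad \mathbf n=e_1,\quad c=\psi=0.
$$

Theorem 1 gives $L(e_1)=-r$ and $U(e_1)=0$.

Put $k=2m(C+1)>2$. Wherever all margins $y_ix_i^\top w$ are below $1$,

$$
2m\nabla F_1(w)=\begin{pmatrix}k&-1\\-1&k+1\end{pmatrix}w-e_2 .
$$

The right side vanishes at $w=(1,k)^\top/(k^2+k-1)$. Both coordinates of this point lie in $(0,1)$, so all its margins are indeed below $1$. It is therefore $w_1^\star$, and its first coordinate is positive. $\square$

In this example, the rule of [2, Corollary 2] reports the label $-1$ for $x=e_1$, whereas the updated classifier gives $+1$.

### 4.2 General convex loss

No other formula in the same inputs can produce a valid proper cut under the hypotheses of [2]. The argument is an explicit form, for linear classifiers, of the interpolation idea in [7, Lemma 2.2].

**Proposition 3 (Sharpness of the Sphere Region).** Fix $C$, the set sizes with $n_0-n_{\mathcal S}\ge2$, the vector $w_0^\star$, and vectors $g_i$ prescribed as $\nabla\ell_i(w_0^\star)$ for $i\in\mathcal A\cup\mathcal S$. Every interior point $v$ of $S$ equals $w_1^\star$ for some data set and convex differentiable loss consistent with these inputs.

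*Proof.* Use $\ell(+1,s)=s$ and $\ell(-1,s)=s^2/2$, and let the modified instances be $(g_i,+1)$. The number $\delta=(p-v)^\top(v-w_0^\star)=r^2-\|v-q\|^2$ is positive. Let two of the unchanged instances be $(a,-1)$ and $(b,+1)$, where

$$
a=\sqrt{Cn_1/\delta}\,(p-v),\qquad b=-Cn_0w_0^\star-g_{\mathcal S}-aa^\top w_0^\star,
$$

and give all other unchanged instances the feature vector $0$. The choice of $b$ makes $\nabla F_0(w_0^\star)=0$. By the first identity in (3),

$$
\nabla F_1(v)=Cv-Cp+\frac1{n_1}aa^\top(v-w_0^\star)=0. \qquad\square
$$

Thus a closed region that is computed from these inputs alone, and is valid for all convex differentiable losses, must contain all of $S$. Some further information, such as that used in Lemma 2, is necessary.

## 5. Conclusion

The segment test reduces to the sphere test, applied either to the ball or to the base of the segment. This proves the formulas and the complexity claim of [2, Theorem 3] with no additional assumption. For those formulas to bound the updated classifier, the half space must contain it. The cut proposed in [2] does not always do so, while both cuts in Lemma 2 do.
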